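# Dominance in Tree-Structured CP-Nets and PCP-Nets: Three Values versus Four

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the complexity of dominance testing in tree-structured CP-nets depends on the size of the domains, when every rule is a strict total order. With at most three values per variable, dominance can be decided in cubic time, and a quadratic number of flips always suffices to witness it. With four values it is PSPACE-complete, even if only one variable has several children. For probabilistic CP-nets on trees, the boundary comes one value earlier: the probability of dominance is computable in polynomial time with two values, and is #P-hard to compute with three.

## 1 Introduction

Trees are the standard example of a structure on which reasoning with conditional preference networks (CP-nets) is easy. Dominance is PSPACE-complete when cycles are allowed [Goldsmith *et al.*, 2008], but Boutilier *et al.* [2004] decide it in quadratic time on trees. Bigot *et al.* [2013] reduce this to linear time, also for the question whether some completion of an incomplete tree entails a comparison. They further give a fixed-parameter algorithm for the probability of dominance in tree-structured probabilistic CP-nets (PCP-nets). Cornelio *et al.* [2021] study approximations of this probability.

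These algorithms for trees assume Boolean variables, although attributes such as colour or price range seldom have just two values. Boutilier *et al.* observed that their method is incomplete on larger domains. Yaman and desJardins [2007] recovered it for monotonic variables, which behave like Boolean ones. To our knowledge, no polynomial algorithm for three-valued trees has been published, nor a hardness result for trees with totally ordered rules and domains of fixed size.

The closest lower bounds concern more permissive models. Three-valued chains can require exponentially many moves in planning [Domshlak and Dinitz, 2001], and in CP-nets with partially specified rules [Boutilier *et al.*, 2004]. Planning on five-valued chains is NP-hard [Giménez and Jonsson, 2009]. These constructions can forbid any transition. A total order always allows one of the two transitions between any two values, and this turns out to matter.

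We settle every domain size. Table 1 gives the results, where $n$ is the number of variables.

| Values | Dominance | Worst-case shortest witness | Dominance in some completion | Probability of dominance |
|---|---|---|---|---|
| 2 | $O(n)$ † | $\Theta(n^2)$ † | $O(n)$ † | polynomial |
| 3 | $O(n^3)$ | $\Theta(n^2)$ | NP-complete | #P-hard |
| fixed $d\ge4$ | PSPACE-complete | $2^{\Theta(n)}$ | PSPACE-complete | PSPACE-hard |

Table 1: Trees with totally ordered rules. Entries marked † are due to Boutilier *et al.* [2004] and Bigot *et al.* [2013]. The polynomial entry is only a small step from the latter paper.

For Boolean variables, it is enough to know how often each variable can change [Brafman and Domshlak, 2003; Bigot *et al.*, 2013]. We show that a three-valued variable still has a greatest possible history, which contains all others as subsequences. It may be exponentially long, but it obeys a simple formula. With four values there need not be a greatest history, and the branches of a tree can check a whole computation.

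Our reductions use several existing ideas. Passing a message down a chain, and counting its letters so that none is lost, comes from Giménez and Jonsson [2009]. Encoding logic by common supersequences goes back to Maier [1978] and Räihä and Ukkonen [1981], and the PSPACE-hardness of periodic problems to Orlin [1981]. Lohrey [2026] recently proved that subsequence testing for grammar-compressed words is PSPACE-complete. We do not use that result, since our difficulty is to produce suitable words with four values and total orders.

Section 2 fixes the notation. Section 3 treats three values, and Section 4 treats four. Section 5 concludes.

## 2 Background

**CP-Nets** A *tree-structured CP-net* $N$ consists of a directed forest on $n$ variables with finite domains, and of a *rule* for each variable and each value of its parent. A rule is a strict total order on the domain of the variable. We write it as a word, from best to worst. Roots are given a dummy parent with a single value.

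An *outcome* assigns a value to each variable. A *worsening flip* changes one variable to any value that comes later in the rule selected by the current value of its parent. The net *entails* $o\succ o'$ if a nonempty sequence of worsening flips leads from $o$ to $o'$. This never holds for $o=o'$, so we assume $o\ne o'$. We say that $X$ *goes from* $o[X]$ *to* $o'[X]$.

A net is *$d$-valued* if all domains have at most $d$ values. Domains can be padded to size exactly $d$ by putting the new values last in every rule, since a variable that takes a new value never returns to an old one.

**Probabilistic and Incomplete CP-Nets** A *PCP-net* replaces each rule by a distribution over total orders, with explicitly given rational probabilities. Drawing all rules independently yields a CP-net, and $p(o\succ o')$ is the probability that it entails $o\succ o'$. In an *incomplete* CP-net some rules are missing. A *completion* supplies a total order for each of them.

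**Trajectories** We write $u\sqsubseteq v$ if the word $u$ is a subsequence of $v$. The word $\mathrm{red}(u)$ is obtained by merging equal adjacent letters of $u$, and $\varepsilon$ is the empty word. For a word $w=w_1\cdots w_k$ without the letter $0$, we put $\widehat w=0w_10\cdots w_k0$. In particular, $\widehat\varepsilon=0$.

**Definition 1** (trajectory). *A* trajectory *of $X$ is a word over its domain that starts with $o[X]$, ends with $o'[X]$, and has no two equal adjacent letters. A trajectory $u$ of the parent* supports *a trajectory $w$ of $X$ if there are* times *$1\le t_1\le\dots\le t_{|w|-1}\le|u|$ such that, for each $r$, the value $w_r$ precedes $w_{r+1}$ in the rule for $u_{t_r}$. A* solution *gives each variable a trajectory supported by that of its parent.*

Support is monotone: if $u$ supports $w$ and $u\sqsubseteq u'$, then $u'$ supports $w$.

**Lemma 1.** *$N$ entails $o\succ o'$ if and only if there is a solution. The flips of any solution can be arranged into a worsening sequence.*

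*Proof.* Projecting a worsening sequence on each variable gives a solution. Conversely, add the variables one at a time, parents first. Insert the $r$th flip of $X$ while its parent is at the $t_r$th letter of its trajectory. The variables already treated do not depend on $X$, so their flips remain legal. □

## 3 Complexity of Dominance Testing with Three Values

### 3.1 Construction

Let $X$ have three values and go from $s$ to $e$. Write its rule for the parent value $y$ as $\mathrm{top}(y)\,\mathrm{mid}(y)\,\mathrm{bot}(y)$. Put
$$\mathrm{link}(y,z)=\begin{cases}\mathrm{bot}(y)&\text{if }\mathrm{bot}(y)=\mathrm{top}(z),\\ \varepsilon&\text{otherwise.}\end{cases}$$

Given a trajectory $u$ of the parent, let $i$ be the first index with $\mathrm{bot}(u_i)\ne s$, and let $j$ be the last index with $\mathrm{top}(u_j)\ne e$. Call $u$ *open* for $X$ if both exist and $i\le j$. In that case define
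$$\Gamma_X(u)=\mathrm{red}\big(s\;\mathrm{mid}(u_i)\,\mathrm{link}(u_i,u_{i+1})\,\mathrm{mid}(u_{i+1})\cdots\mathrm{link}(u_{j-1},u_j)\,\mathrm{mid}(u_j)\;e\big).\tag{1}$$
If $u$ is not open, then $\Gamma_X(u)=s$ when $s=e$, and $\Gamma_X(u)$ is undefined when $s\neq e$.

**Proposition 1.** *If $\Gamma_X(u)$ is defined, then $u$ supports it. If $u$ supports a trajectory $w$ of $X$, then $\Gamma_X(u)$ is defined and $w\sqsubseteq\Gamma_X(u)$.*

*Proof.* For the first claim we may assume that $u$ is open. By the choice of $i$ and $j$, the variable can reach $\mathrm{mid}(u_i)$ from $s$ at time $i$, and $e$ from $\mathrm{mid}(u_j)$ at time $j$.

Consider two consecutive letters $y=u_k$ and $z=u_{k+1}$. If their link is nonempty, $X$ flips from $\mathrm{mid}(y)$ to the link at time $k$, and then to $\mathrm{mid}(z)$ at time $k+1$. If the link is empty, there are three cases.

- If $\mathrm{mid}(z)=\mathrm{mid}(y)$, no flip is needed.
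- If $\mathrm{mid}(z)=\mathrm{bot}(y)$, the flip is legal at time $k$.
- If $\mathrm{mid}(z)=\mathrm{top}(y)$, then $\mathrm{top}(z)$ is neither $\mathrm{top}(y)$ nor $\mathrm{bot}(y)$. Hence it is $\mathrm{mid}(y)$, and the flip is legal at time $k+1$.

The second claim is clear if $w$ has no flip. Otherwise, the first flip leaves $s$ and the last one enters $e$. So all flips occur between times $i$ and $j$, and $u$ is open.

An inner letter $w_r$ is not the top value at time $t_{r-1}$, when it is entered. It is not the bottom value at time $t_r$, when it is left. So either it is the middle value at some time in $[t_{r-1},t_r]$, or it jumps from bottom to top within this interval and is a link. Map $w_r$ to this occurrence in the unreduced word of (1). Map the first and last letters of $w$ to $s$ and $e$.

The intervals are ordered, so this map is nondecreasing. It is strictly increasing because adjacent letters of $w$ differ. For the same reason, $w$ remains a subsequence after reduction. □

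Define the *greatest trajectories* from the roots downwards by $w_X=\Gamma_X(w_Y)$, where $Y$ is the parent of $X$.

**Proposition 2.** *A three-valued tree-structured CP-net entails $o\succ o'$ if and only if all its greatest trajectories are defined.*

*Proof.* If they are defined, they form a solution. Conversely, take any solution. By monotonicity of support and Proposition 1, induction from the roots shows that $w_X$ is defined and contains the trajectory of $X$ in that solution. □

**Example 1.** *Let $X$ go from $a$ to $a$, with rule $abc$ when its parent is $b$ and rule $cba$ otherwise. Then $\Gamma_X$ maps $(abcb)^ma$ to $(abcb)^{2m}a$. So greatest trajectories can be exponentially long.*

### 3.2 Efficient Dominance Testing

A *step* is a pair of consecutive letters of a trajectory. A variable has six possible steps. For a step $yz$ of the parent, let $h_X(yz)$ be the sequence of at most two steps of $\mathrm{red}(\mathrm{mid}(y)\,\mathrm{link}(y,z)\,\mathrm{mid}(z))$.

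By (1), the steps of $\Gamma_X(u)$ are obtained in three operations. We cut $u$ down to $u_i\cdots u_j$, apply the substitution $h_X$ to its steps, and add at most one step at each end. All three can be performed on a compressed word.

**Theorem 1.** *Dominance in three-valued tree-structured CP-nets can be decided in time $O(n^3)$.*

*Proof.* Let $Z_0,\dots,Z_r=Y$ be the path from a root to $Y$. A *token* is a pair $(l,f)$, where $f$ is a step of $Z_l$. It stands for the sequence $h_{Z_r}(\cdots h_{Z_{l+1}}(f)\cdots)$ of steps of $Y$. We represent the steps of $u=w_Y$ by a list of tokens.

To treat a child $X$ of $Y$, first compute, for each of the $O(n)$ possible tokens, the set of steps that occur in its expansion. This takes time $O(n)$, by decreasing $l$.

If $\mathrm{bot}(u_1)\ne s$, then $i=1$. Otherwise we must remove everything up to and including the first step $yz$ with $\mathrm{bot}(z)\ne s$. Repeatedly inspect the first token $(l,f)$ of the list.

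- If its expansion has no such step, delete it.
- If it has one and $l<r$, replace it by the at most two tokens $(l+1,f')$ with $f'$ in $h_{Z_{l+1}}(f)$.
- If it has one and $l=r$, delete it and stop. The second letter of $f$ is $u_i$.

The levels of the replaced tokens increase, so there are at most $n$ replacements. If the list runs out, then $i$ does not exist. Otherwise, the symmetric procedure on the right of the remaining list finds $u_j$, or shows that there is no suitable $j\ge i$.

If $u$ is not open, we reject when $s\ne e$, and give $X$ the empty list when $s=e$. If $u$ is open, the remaining tokens, now read as tokens for $X$, stand for the image of $u_i\cdots u_j$ under $h_X$. We add at most one token at each end.

The list of $X$ is at most $2n+2$ tokens longer than that of $Y$. Hence all lists have length $O(n^2)$, and each variable is treated in time $O(n^2)$. Correctness follows from Proposition 2. □

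The exponential examples for partially specified rules have no counterpart here.

**Theorem 2.** *If a three-valued tree-structured CP-net entails $o\succ o'$, then some worsening sequence from $o$ to $o'$ has $O(n^2)$ flips.*

*Proof.* Start from the greatest trajectories. If an occurrence of a step in $w_X$ comes from $h_X(f)$, call the occurrence $f$ its *origin*. For each $X$ whose parent has an open trajectory $u$, mark the two *cut steps* $u_{i-1}u_i$ and $u_ju_{j+1}$, when they exist. Then repeatedly mark the origins of marked steps. Each cut step yields at most one mark per variable, so each trajectory has at most $2n$ marks.

From the roots downwards, we build trajectories $w'_X$ by deleting unmarked steps of $w_X$. Suppose that $u'$ has been obtained in this way from the trajectory $u$ of the parent. If $u$ is not open for $X$, keep $w'_X=s$.

Otherwise $u'$ retains both cut steps. So the part of $u'$ used in (1) goes from $u_i$ to $u_j$, and consists of the retained steps of $u_i\cdots u_j$. Hence $\Gamma_X(u')$ is obtained from $w_X$ by deleting the images of the deleted steps, and it contains all marked steps of $w_X$.

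The marked steps divide $\Gamma_X(u')$ into at most $2n+1$ pieces. In each piece, delete closed subwalks until no value repeats, which leaves at most two steps. Deleting a closed subwalk preserves support. The resulting $w'_X$ has at most $6n+2$ steps, and Lemma 1 concludes. □

### 3.3 The Probabilistic Case

With two values, the top-down procedure of Bigot *et al.* [2013] can be run on distributions.

**Proposition 3.** *In two-valued tree-structured PCP-nets, $p(o\succ o')$ can be computed in polynomial time.*

*Proof.* A Boolean trajectory is determined by its length. It has at most one flip per letter of the parent's trajectory, so all lengths are at most $n+1$. Let $\lambda_X(\theta,\ell)$ be the length of $w_X$ when $X$ has the table of rules $\theta$ and its parent's trajectory has length $\ell$. It is computed from (1) after padding.

Let $F_Y(\ell)$ be the probability that all greatest trajectories below $Y$ are defined, given $|w_Y|=\ell$. By independence,
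$$F_Y(\ell)=\prod_{X\text{ child of }Y}\ \sum_\theta p(\theta)\,F_X(\lambda_X(\theta,\ell)),$$
where undefined terms count as zero. The answer is $F(1)$ at a dummy parent common to all roots. The product of the denominators in the input is a common denominator for all these numbers. □

With three values, a trajectory can store a whole truth assignment.

**Theorem 3.** *For three-valued tree-structured nets:*

1. *Computing $p(o\succ o')$ is #P-hard, and deciding whether it is positive is NP-complete. This holds even if all probabilities are $0$, $1/2$ or $1$.*
2. *Deciding whether some completion of an incomplete CP-net entails $o\succ o'$ is NP-complete.*

*Proof.* Membership in NP follows from Theorem 1, by guessing the rules. For hardness, all variables have domain $\{0,a,b\}$. A variable *holds* a word $w\in\{a,b\}^*$ if its greatest trajectory is $\widehat w$. A root that goes from $0$ to $0$ holds $\varepsilon$.

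**Editing a word.** Consider the table
$$K_a:\qquad 0:a0b,\qquad a:0ab,\qquad b:ab0.$$
Here $\mathrm{mid}(y)=y$, and the only nonempty link is $\mathrm{link}(b,a)=0$. So if $s$ and $e$ are the end letters of the parent's trajectory, $K_a$ copies this trajectory and replaces each factor $ba$ by $b0a$.

Other choices of $s$ and $e$ edit the ends. By (1), two successive variables with table $K_a$ can perform any of the following operations:
$$\widehat w\mapsto a\widehat w\mapsto\widehat{aw},\qquad \widehat w\mapsto\widehat w\,b\mapsto\widehat{wb},\qquad \widehat w\mapsto b\widehat{w'}\mapsto\widehat{w'}.$$
In each case the variables go from the first to the last letter of the displayed word. In the third operation, $w'$ is what follows the first $b$ of $w$, and the trajectory is undefined if $w$ has no $b$.

Let $K_b$ be $K_a$ with $a$ and $b$ exchanged. Using both tables, we can prepend or append any word. We can also attach a chain of $2|v|$ variables whose trajectories are all defined exactly when $v\sqsubseteq w$.

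**Making a choice.** Using $K_a$ and then $K_b$, turn $\widehat w$ into $a\widehat wa$. Follow this by a variable with table
$$0:a0b,\qquad b:ab0,\qquad a:\rho,$$
and then by a variable with table $K_a$. Both go from $0$ to $0$. Let $\mu$ be the substitution $a\mapsto ba$, $b\mapsto b$. By (1), the last variable holds the following word.

| $\rho$ | Word held |
|---|---|
| $0ba$ | $\mu(aw)$ |
| $ba0$ | $\mu(wa)$ |
| $0ab$ | $aw$ |
| $b0a$ | $a\,\mu(w)\,b$ |
| $ab0$ | $b^{\vert w\vert+1}$ |
| $a0b$ | $w$ with its $a$'s erased |

For instance, under each of the first two rules, an inner excursion $0a0$ becomes $0ba0$, which $K_a$ turns into $0b0a0$. The first rule cuts off the final $a$ of $a\widehat wa$, because its top value is $e=0$. The second cuts off the initial $a$, because its bottom value is $s=0$.

**The reduction.** Let $\varphi$ be a CNF on variables $x_1,\dots,x_k$, with three distinct variables in each clause. Counting its models is #P-hard [Valiant, 1979], since short clauses can be padded with fresh variables in both polarities. Put
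$$G=6k+2,\qquad M=kG+1,\qquad B=b^M,\qquad F=BaBaB.$$

Build a chain that first holds $F$ and then performs $k$ rounds. Round $r$ makes a choice, with $\rho=0ba$ ("$x_r$ is true") or $\rho=ba0$ ("$x_r$ is false"), each with probability $1/2$. It then adds $F$ at both ends. The final word has the form
$$W=Bc_1Bc_2\cdots Bc_GB.$$
Each *cell* $c_g$ is either *full*, that is, equal to $b^la$ with $l\le k$, or empty. The cells $3,6,\dots,6k$ correspond to the literals $x_k,\dots,x_1,\neg x_1,\dots,\neg x_k$, and are full exactly when their literal is true. All other cells are full. Together, the cells contain fewer than $M$ letters $b$.

For each clause, with cells $g_1<g_2<g_3$, attach to the last variable a test for
$$v=B^{g_1}\,a\,B^{g_2-g_1-1}\,a\,B^{g_3-g_2-1}\,a\,B^{G+1-g_3}.$$
Counting $b$'s shows that $v\sqsubseteq W$ if and only if there are full cells $h_1<h_2<h_3$ with
$$h_1\ge g_1,\qquad h_2-h_1\ge g_2-g_1-1,\qquad h_3-h_2\ge g_3-g_2-1,\qquad h_3\le g_3.$$
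If $g_1,g_2,g_3$ are all empty, we obtain successively $h_1>g_1$, $h_2>g_2$ and $h_3>g_3$, a contradiction. If $g_1$, $g_2$ or $g_3$ is full, we can take respectively
$$(g_1,\,g_2-1,\,g_3-2),\qquad(g_1+1,\,g_2,\,g_3-1),\qquad(g_1+1,\,g_2+1,\,g_3).$$
So the test succeeds exactly when the clause is satisfied. By Proposition 2, $2^kp(o\succ o')$ is the number of models of $\varphi$. This proves the first claim.

For the second claim, leave the $k$ rules $\rho$ missing. A model of $\varphi$ gives a suitable completion as above. Conversely, each of the six words in the table is a subsequence of $\mu(aw)b$ or of $\mu(wa)$, and these two operations are monotone in $w$. So in any completion, the final word is a subsequence of a word $W$ as above, for some truth assignment, except that an empty cell may now contain one $b$. The cells still contain fewer than $M$ letters $b$. Hence, if all tests succeed, this assignment satisfies $\varphi$. □

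For three-valued trees, sampling and Theorem 1 therefore estimate $p(o\succ o')$ within any additive error $\eta$, in time polynomial in the input size and $1/\eta$. By Theorem 3, no polynomial-time randomised algorithm achieves a constant multiplicative error unless NP = RP.

## 4 Complexity of Dominance Testing with Four Values

**Example 2.** *Let $X$ go from $c$ to $d$ while its parent selects first the rule $cabd$ and then the rule $acdb$. Both $cabd$ and $cacd$ are supported, but no supported trajectory contains both. So Proposition 1 fails for four values.*

Our reduction has a stem, which chooses an exponentially long word. Each branch checks that this word contains a given periodic subsequence.

### 4.1 Construction

A *port* is a variable with domain $\{0,a,b,c\}$ that goes from $0$ to $0$. The *signal* $\mathrm{sig}(u)$ of its trajectory $u$ is obtained by erasing the zeros.

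All other variables have domain $\{1,2,3,4\}$, whose elements we call *floors*. A *labelling* is a permutation $(\lambda_1,\lambda_2,\lambda_3)$ of $a,b,c$. It gives the label $\lambda_i$ to the gap between floors $i$ and $i+1$.

For a trajectory $p$ on floors, $\mathrm{Up}(p)$ lists the labels of the gaps crossed upwards, in order, and $\mathrm{Down}(p)$ lists those crossed downwards. A jump crosses all intermediate gaps. We call $p$ a *walk* if it moves one floor at a time. Filling in the jumps of a trajectory gives a walk with the same $\mathrm{Up}$ and $\mathrm{Down}$.

We use two tables. A *lift* is a variable on floors whose parent is a port. A *reader* is a port whose parent is a variable on floors.

| Parent of lift | Rule | Parent of reader | Rule |
|---|---|---|---|
| $0$ | $1234$ | $1$ | $0\lambda_1\lambda_2\lambda_3$ |
| $\lambda_1$ | $2134$ | $2$ | $\lambda_10\lambda_2\lambda_3$ |
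| $\lambda_2$ | $1324$ | $3$ | $\lambda_1\lambda_20\lambda_3$ |
| $\lambda_3$ | $1243$ | $4$ | $\lambda_1\lambda_2\lambda_30$ |

Thus a lift consumes a letter to go down, and going up lets its reader produce a letter.

**Lemma 2.**

1. *If $u$ supports a trajectory $p$ of a lift, then $\mathrm{Down}(p)\sqsubseteq\mathrm{sig}(u)$. If $p$ is a walk and $\mathrm{Down}(p)\sqsubseteq w$, then $\widehat w$ supports $p$.*
2. *If $p$ supports a trajectory $u$ of a reader, then $\mathrm{sig}(u)\sqsubseteq\mathrm{Up}(p)$. If $p$ is a walk and $w\sqsubseteq\mathrm{Up}(p)$, then $p$ supports $\widehat w$.*

*Proof.* (1) The only downward flips are from $i+1$ to $i$, when the parent is $\lambda_i$. At most one occurs at any given time. For the converse, schedule the downward flips according to an embedding of $\mathrm{Down}(p)$ in $w$, and the upward flips at the zeros in between.

(2) Split $u$ into excursions $0\lambda_i\cdots\lambda_j0$. The indices increase within an excursion, since all four rules agree on $\lambda_1,\lambda_2,\lambda_3$. The flip from $0$ to $\lambda_i$ needs a floor at most $i$. The flip from $\lambda_j$ to $0$ needs a floor at least $j+1$. Between these two times, $p$ crosses the gaps $i,\dots,j$ upwards in this order. Different excursions use different crossings.

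For the converse, take each move from $i$ to $i+1$ that is used by an embedding of $w$. Flip from $0$ to $\lambda_i$ just before it, and back to $0$ just after it. □

**Definition 2** (demand). *Consider a chain of variables attached below a port. A trajectory $u$ of the port* serves *the chain if its variables can be given trajectories, each supported by that of its parent. The chain* demands *$w$ if $\widehat w$ serves it, and every $u$ that serves it satisfies $w\sqsubseteq\mathrm{sig}(u)$.*

The empty chain demands $\varepsilon$. By monotonicity, a chain that demands $w$ is served by $\widehat{w'}$ whenever $w\sqsubseteq w'$.

Write $[i,j]=\lambda_i\lambda_{i-1}\cdots\lambda_j$, which is empty if $i<j$.

**Lemma 3.** *Suppose that a chain demands $w=\lambda_{r_1}\cdots\lambda_{r_k}$. Put on top of it a lift going from $s$ to $e$ and a reader of this lift, both with the labelling $\lambda$. The new chain demands*
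$$D(w)=[s-1,r_1]\,[r_1,r_2]\cdots[r_{k-1},r_k]\,[r_k,e].$$
*For $k=0$, this means $[s-1,e]$.*

*Proof.* Suppose that $u$ serves the new chain, and let $p$ be the trajectory of the lift. By Lemma 2, $w\sqsubseteq\mathrm{Up}(p)$ and $\mathrm{Down}(p)\sqsubseteq\mathrm{sig}(u)$. Fill in the jumps of $p$, and fix upward crossings that spell $w$.

Between the $l$th and the $(l+1)$th of them, the walk passes from floor $r_l+1$ to floor $r_{l+1}$. Its downward crossings there contain $[r_l,r_{l+1}]$. The same argument applies before the first crossing and after the last. Hence $D(w)\sqsubseteq\mathrm{Down}(p)\sqsubseteq\mathrm{sig}(u)$.

Conversely, take the walk that goes straight from $s$ to $r_1$, up to $r_1+1$, straight to $r_2$, up to $r_2+1$, and so on until $e$. It satisfies $\mathrm{Down}(p)=D(w)$ and $w\sqsubseteq\mathrm{Up}(p)$, so Lemma 2 applies. □

### 4.2 Periodic Demands

For distinct letters $x,y$, we define two operations on words.

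- $R_{xy}$ deletes every $y$ that immediately precedes an $x$, and then inserts a $y$ after every $x$.
- $L_{xy}$ deletes every $y$ that immediately follows an $x$, and then inserts a $y$ before every $x$.

**Lemma 4.** *Suppose that a chain demands a word $w$ with no factor $xx$. With two more variables, we can demand $R_{xy}(w)$ or $L_{xy}(w)$. If $w$ ends with $y$, we can also demand $R_{xy}(w)$ without its last letter.*

*Proof.* Let $z$ be the third letter. For $R_{xy}$, apply Lemma 3 with $(\lambda_1,\lambda_2,\lambda_3)=(z,y,x)$ and $s=e=2$. The bracket $[3,3]$ does not occur, and the other nonempty brackets are
$$[1,1]=z,\quad[2,1]=yz,\quad[3,1]=xyz,\quad[2,2]=y,\quad[3,2]=xy.$$
So each $z$ of $w$ contributes $z$ to the bracket that ends at it. Each $x$ contributes $xy$ to the bracket that starts at it. Each $y$ contributes $y$ to the bracket that starts at it, unless the next letter is $x$. The result is $R_{xy}(w)$.

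If $w$ ends with $y$, then taking $e=3$ replaces the last bracket $[2,2]=y$ by $[2,3]=\varepsilon$.

For $L_{xy}$, take $(\lambda_1,\lambda_2,\lambda_3)=(x,y,z)$ and $s=e=3$. The bracket $[1,1]$ does not occur, and the other nonempty brackets are
$$[3,3]=z,\quad[3,2]=zy,\quad[3,1]=zyx,\quad[2,2]=y,\quad[2,1]=yx.$$
The mirror argument gives $L_{xy}(w)$. □

**Proposition 4.** *Let $m=2^k$. Let $v$ contain all of $a,b,c$, and let one of these letters, the* marker *$\#$, occur exactly once in $v$. In time polynomial in $k+|v|$, we can build a chain of $O(k+|v|^2)$ variables that demands $v^m$. If $v$ has the form $v'\#yv''y$ for a letter $y$, we can do the same for $v^m$ without its last letter.*

*Proof.* Lemma 3, applied to the empty chain with $s=4$ and $e=1$, gives a chain that demands $abc$. Four applications of Lemma 4 double the exponent:
$$(abc)^t\xrightarrow{R_{ab}}(abbc)^t\xrightarrow{R_{cb}}(abcb)^t\xrightarrow{L_{ca}}(abacb)^t\xrightarrow{R_{bc}}(abc)^{2t}.$$
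By renaming letters, we can thus demand the $m$th power of any permutation of $a,b,c$, using $O(k)$ variables.

It remains to edit the period. Let $y,z$ be the two other letters, in either order. The operations $R_{\#y}$ and $L_{\#y}$ realise the rewritings
$$y\#\to\#y,\qquad z\#\to z\#y,\qquad \#y\to y\#,\qquad \#z\to y\#z.$$
When the left-hand side lies inside the period, the operation performs this rewriting in each of the $m$ copies and changes nothing else. So we can move the marker anywhere in the period. We can also insert a letter next to any occurrence of the other unmarked letter.

Every word over $\{y,z\}$ that contains both letters arises from $yz$ or $zy$ by such insertions. Indeed, if its length is at least three, take two adjacent distinct letters. One of them also occurs elsewhere; delete it and use induction. Each insertion needs $O(|v|)$ moves of the marker, which gives the stated bound.

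For the last claim, first demand $(v'y\#v''y)^m$. Then apply the truncating version of $R_{\#y}$. □

### 4.3 Choosing a Word

Put $\sigma(1)=ac$ and $\sigma(0)=cb$. For $\xi=\xi_0\cdots\xi_{T-1}\in\{0,1\}^T$, put $\sigma(\xi)=\sigma(\xi_0)\cdots\sigma(\xi_{T-1})$. We call the factor $\sigma(\xi_g)$ *cell* $g$, and $\xi_g$ its *value*.

**Proposition 5.** *For $T=2^k$, there is a chain of $k+5$ variables, from a root to a port $S$, with the following properties.*

1. *In every solution of the chain, the signal of $S$ is a subsequence of $\sigma(\xi)$ for some $\xi\in\{0,1\}^T$.*
2. *For every $\xi\in\{0,1\}^T$, some solution gives $S$ the trajectory $\widehat{\sigma(\xi)}$.*

*Proof.* The root $C_0$ has rule $1234$ and goes from $1$ to $3$. It visits floor $2$ at most once, and it can do so. Each of $C_1,\dots,C_{k+1}$ goes from $1$ to $1$, with rule $1234$ when its parent is at floor $2$ and rule $4321$ otherwise.

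Suppose that the parent of such a variable visits floor $2$ at most $t$ times. Then the variable has at most $t$ ascending runs and at most $t$ descending runs, so it visits floor $2$ at most $2t$ times. If the parent makes exactly $t$ visits, the variable can follow $(123432)^t1$. By induction, $C_{k+1}$ has at most $T$ ascending runs, and it can follow $(123432)^T1$.

Add a reader $K$ of $C_{k+1}$, with labelling $(b,a,c)$. By Lemma 2, its signal is always a subsequence of $(bac)^T$, and it can follow $\widehat{(bac)^T}$. Below $K$, add a lift going from $2$ to $2$ and its reader $S$, both with labelling $(a,c,b)$.

For the second property, the walk $21232$ has $\mathrm{Down}=ac$ and $\mathrm{Up}=ac$. The walk $23432$ has $\mathrm{Down}=bc$ and $\mathrm{Up}=cb$. Concatenate these walks according to $\xi$, and apply Lemma 2.

For the first property, let $p$ be the trajectory of the lift, with its jumps filled in. Fix an embedding of $\mathrm{Down}(p)$ in $(bac)^T$. It assigns each downward move to one of the $T$ blocks $bac$.

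Charge each upward move $1\to2$ to the preceding downward move. Charge every other upward move to the next downward move. This charging respects the order of time, and the labels charged are as follows.

- A downward move labelled $a$ receives $a$.
- A downward move labelled $b$ receives $b$ or $cb$.
- A downward move labelled $c$ receives $c$ or nothing. It receives nothing if the previous downward move is labelled $b$.

No block contains both a downward $b$ and a downward $a$. They would be consecutive downward moves, but the first ends at floor $3$ and the second starts at floor $2$. Hence the word charged to each block is a subsequence of $ac$ or of $cb$. So $\mathrm{Up}(p)\sqsubseteq\sigma(\xi)$ for some $\xi$, and Lemma 2 concludes. □

**Corollary 1.** *There are four-valued chain CP-nets, and outcomes $o\succ o'$ that differ on only two variables, for which every worsening sequence has $2^{\Omega(n)}$ flips.*

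*Proof.* Take $C_0,\dots,C_{k+1},K$ as above. Attach below $K$ the chain that demands $(bac)^T$, obtained by doubling in the proof of Proposition 4. There are $O(k)$ variables, a solution exists, and $K$ flips at least $3\cdot2^k$ times in every solution. Only the root and the last lift have different initial and final values. □

### 4.4 Hardness Result

**Theorem 4.** *For every fixed $d\ge4$, dominance in $d$-valued tree-structured CP-nets is PSPACE-complete. This holds even if only one variable has more than one child.*

*Proof.* A worsening sequence can be guessed one flip at a time, so the problem is in NPSPACE = PSPACE. We prove hardness for $d=4$.

**The source problem.** We are given a CNF $\varphi(P,Z,P')$, where $P'$ is a copy of the set of variables $P$, and a number $m=2^k$ with $k$ in unary. The question is whether there are assignments $\alpha_0,\dots,\alpha_m$ to $P$ and $\zeta_1,\dots,\zeta_m$ to $Z$ such that $\varphi(\alpha_{t-1},\zeta_t,\alpha_t)$ holds for all $t=1,\dots,m$.

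This problem is PSPACE-hard. Take a polynomial-space machine that halts within $m$ steps and then repeats its last configuration. Let $P$ encode a configuration and a counter. Let $\varphi$ state the following, with auxiliary variables $Z$ for the conversion to CNF:

- the counter increases by one and does not exceed $m$;
- the second configuration is the successor of the first;
- the first configuration is the initial one if its counter is $0$;
- the second configuration is accepting if its counter is $m$.

Let $\varphi$ have $q$ clauses. Number its literal occurrences $0,\dots,J-1$, with those on $P$ first and those on $P'$ last. An ordered pair $(i,j)$ is a *conflict* in two cases:

- $i<j$, and the two occurrences are complementary or lie in the same clause;
- $i$ is a literal on a variable of $P'$, and $j$ is the opposite literal on the corresponding variable of $P$. In this case $i>j$.

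Lay out $m$ copies of the list of occurrences. A selection of occurrences is *valid* if, for every conflict $(i,j)$, it never contains both a copy of $i$ and the next copy of $j$.

A positive instance has a valid selection with exactly $q$ occurrences in each copy: choose one true literal per clause. Conversely, a valid selection of at least $qm$ occurrences contains exactly one occurrence of each clause in each copy. Its literals are consistent within and between copies, so the instance is positive.

**The net.** Let $L$ be the least power of two with $L\ge6J+2$, and put $T=Lm$. We view $\xi\in\{0,1\}^T$ as $m$ periods of $L$ cells. Define the template
$$\tau=(1{*}1010)^J\,1^{L-6J},$$
with positions numbered from $0$. We say that $\xi$ *fits* $\tau$ if every period agrees with $\tau$ outside the stars. Occurrence $i$ corresponds to the star at position $6i+1$. It is *selected* in a period if that cell has value $0$.

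We define the following words. All but $v_{\rm count}$ are products of $L$ *blocks*, one for each position, and the block is $c$ unless stated otherwise.

- $v_1$ has block $ac$ wherever $\tau$ is $1$, and block $cb$ at position $3$.
- $v_0$ has block $cb$ wherever $\tau$ is $0$, and block $ac$ at position $0$.
- $v_{\rm count}=ac\,b^{2J+q}$.
- For each conflict $(i,j)$, the word $v_{ij}$ has block $ac$ at positions $6i+1$ and $6j$, block $a$ at position $6j+3$, and block $cb$ at position $6j+5$.

Each of these words contains all three letters, and contains either $a$ or $b$ exactly once. Moreover, $v_{ij}$ has the form $v'bcv''c$. Let $w_{ij}$ be $v_{ij}^m$ without its last letter.

Take the chain of Proposition 5. Using Proposition 4, attach below $S$ chains that demand $v_1^m$, $v_0^m$, $v_{\rm count}^m$ and all the words $w_{ij}$. This takes polynomial time, and only $S$ has several children. By Lemma 1, Proposition 5 and Definition 2, the net entails $o\succ o'$ if and only if some $\sigma(\xi)$ contains all the demanded words as subsequences.

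**The template and the count.** The words $v_1^m$, $v_0^m$ and $\sigma(\xi)$ all have exactly $T$ letters $c$, so any embedding matches these in order. An $a$ lies just before the $c$ of cell $g$ exactly when $\xi_g=1$. A $b$ lies just after it exactly when $\xi_g=0$. Hence $v_1^m$ and $v_0^m$ both embed if and only if $\xi$ fits $\tau$.

Assume from now on that $\xi$ fits $\tau$. The template has $2J$ zeros. So if $v_{\rm count}^m$ embeds, at least $qm$ occurrences are selected. Conversely, if each period has $q$ selected occurrences, then $v_{\rm count}$ embeds in each period.

It remains to show that $w_{ij}\sqsubseteq\sigma(\xi)$ if and only if the selection respects the conflict $(i,j)$. Number the blocks of $w_{ij}$ by $0,\dots,T-2$. Call a block $g\equiv6j+3\pmod L$ a *reset*. At a reset, the cells $g,g+1,g+2$ have values $0,1,0$.

**A respected conflict gives an embedding.** By default, embed block $g$ in cell $g$. At a reset $g$, embed blocks $g$ and $g+1$, which together spell $ac$, in cell $g+1$. This works except at a block $g_1\equiv6i+1$ whose cell has value $0$.

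In that case, let $g_2$ be the next cell with $g_2\equiv6j+1$. It has value $1$, because the conflict is respected. Embed each block $g$ with $g_1\le g\le g_2+1$ in cell $g+1$. The only blocks in this range that differ from $c$ are $g_1$ and $g_2-1$. They equal $ac$, and they land in the cells $g_1+1$ and $g_2$, which have value $1$. The default embedding resumes at the reset $g_2+2$.

If there is no such cell $g_2$, shift all the remaining blocks by one cell. The last block, numbered $T-2$, then lands in cell $T-1$.

**An embedding forces the conflict to be respected.** Fix an embedding. For $0\le g\le T-1$, let $\pi(g)$ be the number of letters $c$ in the shortest prefix of $\sigma(\xi)$ that contains the images of blocks $0,\dots,g-1$. Put $\delta(g)=\pi(g)-g$. Then $\delta(0)=0$, and $\delta(T-1)\le1$ because $\pi(T-1)\le T$.

If block $g$ starts with $a$, this letter is matched in a cell $h\ge\pi(g)$ of value $1$. Then $\pi(g+1)\ge h+1$ if the block is $ac$, and $\pi(g+1)=h$ if it is a reset.

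Every block other than a reset contains a $c$, so $\delta$ can decrease only at resets. At a reset $g$, the cells $g$ and $g+2$ have value $0$. So $\delta(g)\ge0$ gives $h\ge g+1$, and $\delta(g)\ge2$ gives $h\ge g+3$. It follows that $\delta$ is never negative, and that once it is at least $2$ it stays at least $2$.

Suppose now that a cell $g_1\equiv6i+1$ and the next cell $g_2\equiv6j+1$ both have value $0$. The $a$ of block $g_1$ must be matched after cell $g_1$, so $\delta(g_1+1)\ge1$. There is no reset between $g_1$ and $g_2$, so $\delta(g_2-1)\ge1$. The $a$ of block $g_2-1$ is therefore matched in a cell $h\ge g_2$, and $h\ne g_2$. Hence $\delta(g_2)\ge2$, which contradicts $\delta(T-1)\le1$.

Thus some $\sigma(\xi)$ contains all the demanded words if and only if the source instance is positive. □

A CP-net is a special case both of a PCP-net and of an incomplete CP-net. Also, all completions of a net can be enumerated in polynomial space. This gives the remaining entries of Table 1.

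**Corollary 2.** *For every fixed $d\ge4$ and $d$-valued trees, deciding whether some completion entails $o\succ o'$ is PSPACE-complete. The probability $p(o\succ o')$ can be computed in polynomial space, and it is PSPACE-hard to distinguish the value $0$ from the value $1$.*

## 5 Conclusion

For tree-structured CP-nets with totally ordered rules, dominance is polynomial up to three values and PSPACE-complete from four. The dividing property is the existence of a greatest trajectory. With three values, this trajectory can be computed in compressed form, but it carries enough information to make exact probabilistic reasoning #P-hard. So for trees, the exact probability of dominance becomes intractable one value earlier than dominance itself.

Both reductions use one variable with many children. They therefore leave open the complexity of dominance on four-valued chains, where Corollary 1 only excludes short flipping sequences, and that of the probability of dominance on three-valued chains. We also do not know whether the linear running time of the Boolean case can be reached with three values.
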